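\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\def\N{\mathbb N}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\K{\mathbf K}
\def\Q{\mathbf Q}
\def\U{\mathbf U}
\def\x{\mathbf x}
\def\cP{\mathcal P}
\def\cR{\mathcal R}
\def\dd{\,\mathrm d}
\def\eps{\varepsilon}

\begin{document}
\title{\LARGE\bf Minimizing sums of rational functions: Upper bounds at the optimal rate via pushforward measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lasserre, Magron, Marx and Zahm approximate the minimum of a sum of rational functions by a semidefinite program with one sum-of-squares density of degree $2d$ per fraction. The densities are coupled by moment equalities up to order $s$. Convergence was known only after relaxing these equalities, and the values were not known to be upper bounds. We analyze the program with exact equalities, in its standard and pushforward forms, on a class of sets that contains the sphere and all compact semialgebraic sets with dense interior. Whenever $C\log d\le s\le 2d-C\log d$, the program is feasible and its value is an upper bound with error $O(1/d^2)$. The rate is optimal, the lower limit on $s$ has the right order, and for $s>2d$ the pushforward program is in general infeasible. If there are finitely many minimizers, a fixed $s$ suffices. The main tool is a polynomial bound on Gram matrices, obtained by holomorphic extension.
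\end{abstract}

\section{Introduction}

\paragraph{Problem statement.}
Let $\K\subset\R^n$ be compact and let $f_i,g_i$ be polynomials with $g_i>0$ on $\K$. We wish to approximate
\begin{equation}\label{eq:rho}
\rho=\min_{\x\in\K}F(\x),\qquad F=\sum_{i=1}^N F_i,\qquad F_i=\frac{f_i}{g_i}.
\end{equation}
The model case is a sum of generalized Rayleigh quotients on the unit sphere. Fix a probability measure $\lambda$ with support $\K$, and let $\Sigma_d$ be the cone of sums of squares (SOS) of degree at most $2d$. Lasserre, Magron, Marx and Zahm \cite{LMMZ} associate with \eqref{eq:rho} the semidefinite program (SDP)
\begin{equation}\label{eq:sdp}
\begin{array}{rl}
\rho_{d,s}=\displaystyle\inf_{\sigma_i\in\Sigma_d}&\displaystyle\sum_{i=1}^N\int f_i\,\sigma_i\dd\lambda\\
\mbox{s.t.}&\displaystyle\int\x^\alpha g_i\,\sigma_i\dd\lambda=\int\x^\alpha g_1\,\sigma_1\dd\lambda,\quad|\alpha|\le s,\ 1<i\le N,\\
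&\displaystyle\int g_1\,\sigma_1\dd\lambda=1.
\end{array}
\end{equation}
Their \emph{pushforward} hierarchy $\rho^\#_{d,s}$ is the same program for the function $\sum_iu_i/v_i$ and the image of $\lambda$ under $\U=(f_1,g_1,\dots,f_N,g_N)$. It has $2N$ variables, whatever the value of $n$.

For $N=1$ they prove that the values decrease to $\rho$ \cite[Theorem 4]{LMMZ}, and they ask for a rate. For $N>1$ their convergence result \cite[Theorem 6]{LMMZ} concerns a variant in which the equalities may be violated. On the cube its proof gives residuals $O(1/d)$, with a constant that depends on $s$, and no rate is given for the pushforward. The values are not certified upper bounds. Feasibility of \eqref{eq:sdp} is derived from positivity of the denominators on the whole space \cite[Proposition 2]{LMMZ}, which fails for the denominators $v_i$. The experiments of \cite{LMMZ} keep the equalities and take $s=d$, so they are not covered by this theory.

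\paragraph{Lower bounds hierarchy.}
The moment equalities in \eqref{eq:sdp} come from Bugarin, Henrion and Lasserre \cite{BHL}, who use them to compute lower bounds on $\rho$. Guo, Wang and Zheng \cite{GWZ} interpret the dual variables as polynomial approximations of the $F_i$ and deduce a rate for these lower bounds. In that setting Dirac measures are feasible, so the equalities cause no difficulty.

\paragraph{Upper bounds hierarchy.}
Upper bounds from SOS densities and their pushforward version are due to Lasserre \cite{Las11,Las21}. For a polynomial objective the standard bounds have error $O(1/d^2)$ on the cube, sphere, ball and simplex \cite{dKL20,dKL22,SL22}. On semialgebraic sets with dense interior, Slot and Laurent \cite{SL21} proved the rate $O(\log^2d/d^2)$ for both versions, and Zhao \cite[Section 18]{Zhao} recently removed the logarithm. De Klerk and Laurent \cite{dKL22} observed that such rates pass to a single fraction. With several moment equalities, the general method of de Klerk, Kuhn and Postek \cite{dKKP} loses a square root and satisfies the equalities only approximately. This is the method followed in \cite{LMMZ}. We know of no earlier convergence result for \eqref{eq:sdp} itself when $N>1$.

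\paragraph{Contribution.}
Our main results are Theorems \ref{th:main} and \ref{th:pfm}. They apply to the sphere and to every compact semialgebraic set with dense interior. For nonconstant $F$ and large $d$ they give
\begin{equation}\label{eq:intro}
0<\rho^\#_{d,s}-\rho\le\frac{C}{d^2}\qquad\text{whenever}\qquad C\log d\le s\le 2d-C\log d,
\end{equation}
and the same for $\rho_{d,s}$. This includes $s=d$. More precisely, the error is that of the best \emph{single} density, up to a factor $1\pm1/d$ and a shift of $O(\log d)$ in the degree. We also prove the following.
\begin{itemize}
\item If there are finitely many minimizers, then $\rho^\#_{d,s}\downarrow\rho$ at the rate $O(1/d^2)$ for every large \emph{fixed} $s$. Thus the monotone convergence known for $N=1$ extends to all $N$.
\item Statement \eqref{eq:intro} is essentially optimal. The error is $\Theta(1/d^2)$ for nondegenerate sums of Rayleigh quotients. One can have $\rho^\#_{d,s}<\rho$ for all $s$ up to a multiple of $\log d$. For $s>2d$, $N\ge2$ and algebraically independent data, the pushforward SDP is infeasible.
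\item On every convex body, a prescribed accuracy is reached at an explicit level $d$ that is linear in $n$ and independent of $N$ (Theorem \ref{th:convex}).
\end{itemize}
The difficulty is to restore the equalities without leaving the SOS cone when $s$ is almost the degree of the densities. For this we bound the Gram matrix of an arbitrary polynomial in an orthonormal basis of about half its degree (Theorem \ref{th:gram}). The proof uses the Ohsawa--Takegoshi theorem \cite{OT}. Controlling multiplication maps by this theorem is an established idea in complex geometry; see Finski \cite{Fin} for comparisons of norms up to subexponential factors. Here we need a polynomial factor, on a real set such as $\U(\K)$ that may lie in a singular variety.

\paragraph{Organization.}
Section \ref{sec:not} collects the tools. Section \ref{sec:single} deals with one density and Section \ref{sec:sum} with $N$ coupled densities. Section \ref{sec:ex} gives the examples that prove optimality, and Section \ref{sec:concl} states what remains open.

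\section{Notation and useful results}\label{sec:not}

\paragraph{Polynomials and densities.}
We assume throughout that $F$ is not constant on $\K$. We write $\|\cdot\|$ for the supremum norm on $\K$ and identify polynomials that agree on $\K$, which does not affect \eqref{eq:sdp}. The real polynomials of total degree at most $m$ then form a subspace $\cP_m$ of $L^2(\lambda)$. For an orthonormal basis $(P_\alpha)$ of $\cP_m$, put $S_m=\sum_\alpha P_\alpha^2$. Then $S_m-p^2\in\Sigma_m$ whenever $p\in\cP_m$ and $\int p^2\dd\lambda\le1$. Moreover $\|S_m\|$ is the smallest $\Gamma$ such that $\|p\|^2\le\Gamma\int p^2\dd\lambda$ on $\cP_m$.

Let $D\ge1$ be an integer bounding the degrees of all $f_i,g_i$. Fix $\kappa>1$ with $\max_\K g_i\le\kappa\min_\K g_i$ for all $i$, and set
\[
\theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad B=\sum_{i=1}^N\|F_i\|.
\]
Note that $0\le F-\rho\le2B$ on $\K$. The letters $C$ and $b$ denote positive constants that may change from line to line. They depend on the problem but not on the degrees $d,s,m$. The Chebyshev polynomials are denoted by $T_j$.

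\begin{lemma}\label{lem:approx}
For all $i$ and $j\ge0$ there is $h_i\in\cP_{Dj}$ with $\|F_i-h_i\|\le2\theta^j\|F_i\|$. For $j\ge1$ there is $\varphi_i\in\cP_{D(j-1)}$ with $1-2e^{-j/\kappa}\le g_i\varphi_i^2\le1$ on $\K$.
\end{lemma}
\begin{proof}
Let $a=\min_\K g_i$. The polynomial
\begin{equation}\label{eq:cheb}
R_{i,j}(t)=T_j\Big(\frac{\kappa+1-2t/a}{\kappa-1}\Big)\Big/T_j\Big(\frac{\kappa+1}{\kappa-1}\Big)
\end{equation}
equals $1$ at $0$, and $|R_{i,j}|\le2\theta^j$ on $[a,\kappa a]$. Take $h_i=f_i\,(1-R_{i,j}(g_i))/g_i$.

Next let $z=1-g_i/(\kappa a)\in[0,1-1/\kappa]$. The coefficients of $(1-z)^{-1/2}=\sum_l\gamma_lz^l$ are positive and decreasing, so $0\le\sum_{l\ge j}\gamma_lz^l\le z^j(1-z)^{-1/2}$. Hence $\varphi_i=(\kappa a)^{-1/2}\sum_{l<j}\gamma_lz^l$ satisfies $1-z^j\le\sqrt{g_i}\,\varphi_i\le1$. Now square.
\end{proof}

\paragraph{Pushforward measure.}
Write $\Phi_\#\mu$ for the image of a measure $\mu$ under a map $\Phi$. We work with a class of reference measures that is stable under polynomial pushforwards.

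\begin{assumption}\label{ass}
One has $\K=\Phi(\Q)$ and $\lambda=\Phi_\#(w\dd y|_\Q)$, where $\Q\subset\R^k$ is a compact semialgebraic set with dense interior, $w\ge0$ on $\Q$, and $w$ and the components of $\Phi$ are rational functions whose denominators do not vanish on $\Q$.
\end{assumption}

With $\Phi$ the identity, this covers the uniform measure on any such $\Q$. It also covers the uniform measure on the sphere $\mathbb S^k$, $k\ge1$. Indeed, $y\mapsto\x=(1-|y|^2,2y)/(1+|y|^2)$ maps the unit ball onto the hemisphere $x_1\ge0$, with Jacobian $2^k(1+|y|^2)^{-k}$. The map $\x\mapsto2x_1\x-(1,0,\dots,0)$ doubles the polar angle, so it sends the hemisphere onto the sphere, injectively off the equator, with Jacobian $2^kx_1^{k-1}$.

\paragraph{Three known results.}
Let $\Q$ be as in Assumption \ref{ass}, with supremum norm $\|\cdot\|_\Q$.
\begin{itemize}
\item[(M)] There is $\gamma>0$ such that $\|\partial_jP\|_\Q\le m^\gamma\|P\|_\Q$ for all $j$, all $m\ge2$ and all complex polynomials $P$ of degree at most $m$ \cite{PP}. Moreover, every ball of radius $t\le1/2$ centered in $\Q$ meets $\Q$ in volume at least $t^\gamma$ \cite[Corollary 2]{SL21}.
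\item[(V)] The volume $V(t)$ of a bounded semialgebraic family of sets is a polynomial in globally subanalytic functions of the parameter $t$ and their logarithms \cite{CLR}. By Puiseux expansion, if $V(t)>0$ for $t>0$, then $V(t)$ is asymptotic to a positive multiple of some $t^{a}|\log t|^{a'}$ as $t\downarrow0$.
\item[(OT)] Let $Y$ be a Stein manifold, $\phi$ a plurisubharmonic function on $Y$, and $\varsigma$ a holomorphic function with $\mathrm d\varsigma\ne0$ along $Y'=\{\varsigma=0\}$. Let $\omega'$ be a holomorphic form of top degree on $Y'$ for which the right side below is finite. Then there is a holomorphic form $\omega$ of top degree on $Y$, equal to $\omega'\wedge\mathrm d\varsigma$ along $Y'$, with
\[
\int_Y\frac{e^{-\phi}}{(1+|\varsigma|^2)^2}\,|\omega\wedge\overline\omega|\le C_0\int_{Y'}e^{-\phi}\,|\omega'\wedge\overline{\omega'}|,
\]
where $C_0$ is an absolute constant \cite{OT}.
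\end{itemize}

We need the usual consequences of (M) for rational functions. Let $q$ be a common denominator of $\Phi$ and $w$. After squaring and scaling, $0<q\le1$ on $\Q$. Let $\cR_m$ be the space of functions $P(y,1/q(y))$, where $P$ is a complex polynomial of degree at most $m$, and let $\cR=\bigcup_m\cR_m$. Fix an integer $m_0\ge1$ such that the components of $\Phi$ lie in $\cR_{m_0}$. Then $p\circ\Phi\in\cR_{m_0m}$ whenever $\deg p\le m$.

\begin{lemma}\label{lem:markov}
Under Assumption \ref{ass}, the following hold for all $m\ge2$.
\begin{itemize}
\item[(i)] There is $\beta\ge1$, independent of $m$, such that if $y\in\Q$, $\zeta\in\C^k$ and $|\zeta-y|\le m^{-\beta}$, then $q(\zeta)\ne0$ and $|\psi(\zeta)-\psi(y)|\le\frac12\|\psi\|_\Q$ for all $\psi\in\cR_m$.
\item[(ii)] For each nonzero $J\in\cR$ there is $b$ with $\|\psi\|_\Q\le m^b\|J\psi\|_{L^2(\Q)}$ for all $\psi\in\cR_m$.
\item[(iii)] For each real polynomial $\Delta$ with $\|\Delta\|\ne0$ there is $b$ with $\|p\|^2\le m^b\int\Delta^2p^2\dd\lambda$ for all $p\in\cP_m$.
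\end{itemize}
\end{lemma}
\begin{proof}
(i) Take $j=O(\log m)$ with $(1-q)^j\le1/(2m)$ on $\Q$, and let $E=(1-(1-q)^j)^m$. Then $1/2\le E\le1$ on $\Q$ and $q^m$ divides $E$. So $E$ and $E\psi$ are polynomials of degree at most $Cm^2$. By Taylor's formula and (M), any polynomial $P$ of such degree satisfies
\[
|P(\zeta)-P(y)|\le\big(\exp(k(Cm^2)^\gamma|\zeta-y|)-1\big)\|P\|_\Q\le\|P\|_\Q/10
\]
if $\beta$ is large. Thus $|E(\zeta)|\ge2/5$, so $q(\zeta)\neq0$, and $|E(\zeta)(\psi(\zeta)-\psi(y))|\le\|\psi\|_\Q/5$.

(ii) Multiplying by a power of $q$, we may assume that $J$ is a polynomial. Let $a$ be its degree and $\zeta$ a unit vector at which its leading form $J_a$ is nonzero. Put $t=(m+a)^{-\beta}$ and let $y\in\Q$. By Jensen's formula, the mean of $\log|J|$ over the circle $\{y+z\zeta:|z|=t\}$ is at least $\log(|J_a(\zeta)|t^a)$. The mean of $\log|\psi|$ is at least $\log|\psi(y)|$. Applying (i) to $J\psi\in\cR_{m+a}$ gives
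\[
|J_a(\zeta)|\,t^a\,|\psi(y)|\le\tfrac32\|J\psi\|_\Q.
\]
Also by (i), $|J\psi|\ge\frac12\|J\psi\|_\Q$ within distance $t$ of a point where the norm is attained. So (M) gives $\|J\psi\|_\Q\le2t^{-\gamma/2}\|J\psi\|_{L^2(\Q)}$.

(iii) Apply (ii) to $\psi=p\circ\Phi$ and $J=w\cdot(\Delta\circ\Phi)$, and use $w^2\le Cw$ on $\Q$.
\end{proof}

\section{Minimizing a single rational function}\label{sec:single}

Regard $F$ as one function. The error of the best single density is
\[
e_d=\min\Big\{\int(F-\rho)\,\sigma\dd\lambda:\ \sigma\in\Sigma_d,\ \int\sigma\dd\lambda=1\Big\}.
\]
One always has $e_d\downarrow0$ \cite{Las11}: approximate uniformly the square root of a continuous density concentrated near a minimizer. Computing $e_d$ requires integrals of rational functions, so it serves here as a benchmark. The upper estimate below adapts the doubling argument used for polynomials in \cite{Zhao}. We include the proof because our measures are more general.

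\begin{proposition}\label{prop:single}
Under Assumption \ref{ass}, $d^{-b}\le e_d\le C/d^2$ for all $d\ge2$.
\end{proposition}
\begin{proof}
Let $G$ be the polynomial $(F-\rho)\prod_ig_i$, scaled so that $\|G\|=1$. Then $G/C\le F-\rho\le CG$ on $\K$. Since $G\ge G^2$, the lower estimate follows from Lemma \ref{lem:markov}(iii) with $\Delta=G$.

The number $V(t)=\lambda\{G\le t\}$ is positive for $t>0$. It is the volume of the set $\{(y,z):y\in\Q,\ 0\le z\le w(y),\ G(\Phi(y))\le t\}$. By (V), there is $a\in\N$ with $V(2t)\le2^aV(t)$ for all $t>0$. Define the Fej\'er polynomial $p_j$, of degree $j-1$, by
\[
p_j(\sin^2\phi)=\Big(\frac{\sin j\phi}{j\sin\phi}\Big)^2.
\]
Then $0\le p_j(t)\le\min\{1,1/(j^2t)\}$ on $[0,1]$, and $p_j\ge4/\pi^2$ on $[0,j^{-2}]$. Hence $\sigma=p_j(G)^{2a+2}$ satisfies $\int\sigma\dd\lambda\ge V(j^{-2})/C$. Splitting $\K$ into $\{j^2G\le1\}$ and the sets $\{2^l<j^2G\le2^{l+1}\}$, we get
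\[
\int G\sigma\dd\lambda\le\frac{V(j^{-2})}{j^2}\Big(1+\sum_{l\ge0}2^{l+1}\,2^{-l(2a+2)}\,2^{a(l+1)}\Big)\le\frac{C\,V(j^{-2})}{j^2}.
\]
As $\sigma\in\Sigma_{(a+1)NDj}$, the upper estimate follows.
\end{proof}

If $N=1$, then $s$ plays no role and $\rho_{d,s}-\rho$ is the minimum of $\int(F-\rho)g_1\sigma\dd\lambda/\int g_1\sigma\dd\lambda$. It therefore lies between $e_d/\kappa$ and $\kappa e_d$, as in \cite{dKL22}. Applied to $\U_\#\lambda$, this gives the rate $O(1/d^2)$ in \cite[Theorem 4]{LMMZ}.

\section{Minimizing a sum of rational functions}\label{sec:sum}

\subsection{Keeping the moment equalities exact}

In this subsection $\K$ and $\lambda$ are arbitrary. We set $\rho_{d,s}=+\infty$ if \eqref{eq:sdp} is infeasible. This value is nonincreasing in $d$ and nondecreasing in $s$.

At a feasible point, the $\nu_i=g_i\sigma_i\lambda$ are probability measures with the same moments up to order $s$. So for any index $l$ and any $h_1,\dots,h_N\in\cP_s$,
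\begin{equation}\label{eq:id}
\sum_{i=1}^N\int f_i\sigma_i\dd\lambda-\rho=\int(F-\rho)\dd\nu_l+\sum_{i=1}^N\int(F_i-h_i)\dd(\nu_i-\nu_l).
\end{equation}
The $h_i$ play the same role as in \cite{GWZ}. Note also that
\begin{equation}\label{eq:kappa}
\int(F-\rho)\dd\nu_l\ge(\min_\K g_l)\,e_d\int\sigma_l\dd\lambda\ge e_d/\kappa.
\end{equation}

\begin{proposition}\label{prop:lower}
For all $d,s\ge0$ and $j\ge1$,
\[
\rho_{d,s}-\rho\ge\max\big\{e_d/\kappa,\ (1-2e^{-j/\kappa})\,e_{d+Dj}\big\}-4B\,\theta^{\lfloor s/D\rfloor}.
\]
\end{proposition}
\begin{proof}
With $h_i\in\cP_s$ from Lemma \ref{lem:approx}, the last sum in \eqref{eq:id} is at least $-4B\theta^{\lfloor s/D\rfloor}$. Take $l=1$. The first entry of the maximum comes from \eqref{eq:kappa}. For the second, let $\sigma=(g_1\varphi_1)^2\sigma_1\in\Sigma_{d+Dj}$. It satisfies $(1-2e^{-j/\kappa})g_1\sigma_1\le\sigma\le g_1\sigma_1$ on $\K$. Therefore
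\[
\int(F-\rho)\dd\nu_1\ge\int(F-\rho)\,\sigma\dd\lambda\ge(1-2e^{-j/\kappa})\,e_{d+Dj}.\qedhere
\]
\end{proof}

To construct feasible points, we start from one good density and divide it approximately by each $g_i$. We then cancel the moment errors by solving a linear system. A small SOS term, added in advance, absorbs the corrections.

\begin{proposition}\label{prop:upper}
Let $s,m\in\N$ and $\Gamma\ge1$. Let $\Delta$ be a real polynomial with $\|\Delta\|\le1$, and let $S\in\Sigma_m$ with $\int S\dd\lambda\le\Gamma$. Suppose that every $c\in\cP_s$ satisfies
\begin{equation}\label{eq:hyp}
\|c\|^2\le\Gamma\int\Delta^2c^2\dd\lambda\qquad\text{and}\qquad\|c\|\,S+\Delta^2c\in\Sigma_m.
\end{equation}
If $0<\eps\le1$ and $d\ge m+D\kappa\log(8\Gamma^2/\eps)$, then SDP \eqref{eq:sdp} is feasible and
\[
\rho_{d,s}-\rho\le e_m+4B\eps.
\]
\end{proposition}
\begin{proof}
Apply Lemma \ref{lem:approx} with $j=\lceil\kappa\log(8\Gamma^2/\eps)\rceil$. Then $\varphi_i\in\cP_{d-m}$, and $\eta_i=1-g_i\varphi_i^2$ satisfies $0\le\eta_i\le\eps/(4\Gamma^2)$ on $\K$. Let $\sigma$ attain $e_m$, and put
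\[
\sigma_0=\sigma+\frac{\eps}{\Gamma}S,\qquad I=\int\sigma_0\dd\lambda\in[1,2].
\]
By \eqref{eq:hyp}, the form $(h,c)\mapsto\int(1-\eta_i)\Delta^2hc\dd\lambda$ is positive definite on $\cP_s$. So there is $c_i\in\cP_s$ with
\begin{equation}\label{eq:lin}
\int h\,(1-\eta_i)\Delta^2c_i\dd\lambda=\int h\,\eta_i\,\sigma_0\dd\lambda\qquad\text{for all }h\in\cP_s.
\end{equation}
Taking $h=c_i$ gives $\|c_i\|^2/(2\Gamma)\le\|c_i\|\,\eps/(2\Gamma^2)$, that is, $\|c_i\|\le\eps/\Gamma$. By \eqref{eq:hyp} we get $\sigma_0+\Delta^2c_i\in\Sigma_m$, and hence
\[
\sigma_i:=\varphi_i^2\,(\sigma_0+\Delta^2c_i)\in\Sigma_d.
\]
The difference $g_i\sigma_i-\sigma_0=(1-\eta_i)\Delta^2c_i-\eta_i\sigma_0$ is orthogonal to $\cP_s$ by \eqref{eq:lin}. Thus $(\sigma_1/I,\dots,\sigma_N/I)$ is feasible. The same difference has norm at most $2\eps$ in $L^1(\lambda)$, so
\[
\sum_i\int f_i\sigma_i\dd\lambda-\rho I\le\int(F-\rho)\,\sigma_0\dd\lambda+2B\eps\le e_m+4B\eps.
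\]
It remains to divide by $I\ge1$.
\end{proof}

\begin{corollary}\label{cor:any}
If $m\ge s$, the conclusion of Proposition \ref{prop:upper} holds with $\Gamma=\|S_s\|$. In particular, for every $s$, SDP \eqref{eq:sdp} is feasible for large $d$, and
\[
\rho-4B\,\theta^{\lfloor s/D\rfloor}\le\lim_{d\to\infty}\rho_{d,s}\le\rho.
\]
\end{corollary}
\begin{proof}
Take $\Delta=1$ and $S=S_s$. If $c\in\cP_s$ and $\|c\|=1$, then
\[
2(S+c)=(1+c)^2+(S-1)+(S-c^2)\in\Sigma_s.
\]
So \eqref{eq:hyp} holds. The last claim follows from $e_m\to0$ and Proposition \ref{prop:lower}.
\end{proof}

\subsection{With the help of holomorphic extension}

Corollary \ref{cor:any} squares the correction $c$, so it only reaches orders $s<d$. To approach $s=2d$ we need squares of about half the degree of $c$, with controlled size. The next result provides them. It is a perturbation statement in the spirit of Lasserre and Netzer \cite{LN}, for polynomials of arbitrary sign.

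\begin{theorem}\label{th:gram}
Under Assumption \ref{ass}, there are a real polynomial $\Delta$ with $\|\Delta\|=1$ and constants $\ell\in\N$, $b>0$ such that
\[
m^b\,\|c\|\,S_{m+\ell}+\Delta^2c\in\Sigma_{m+\ell}\qquad\text{for all }m\ge2\text{ and }c\in\cP_{2m}.
\]
\end{theorem}
\begin{proof}
Let $\|c\|=1$. We shall construct a complex polynomial $\Theta(z,z')$, of degree at most $m+\ell$ in each of $z$ and $z'$, such that
\begin{equation}\label{eq:Theta}
\Theta(\x,\x)=\Delta(\x)^2c(\x),\qquad|\Theta(\x,\x')|\le m^b\qquad(\x,\x'\in\K).
\end{equation}
Here $\Delta,\ell,b$ do not depend on $c$ or $m$. It is enough to have $\|\Delta\|\ne0$, since rescaling $\Delta$ only changes $b$.

This implies the theorem. Indeed, replace $\Theta$ by its symmetrized real part. On $\K\times\K$, write it as $\sum G_{\alpha\alpha'}P_\alpha(\x)P_{\alpha'}(\x')$ in an orthonormal basis of $\cP_{m+\ell}$. The Frobenius norm of the symmetric matrix $G$ equals $\|\Theta\|_{L^2(\lambda\otimes\lambda)}\le m^b$. So $m^b\,\mathrm{Id}+G$ is positive semidefinite, and it is a Gram matrix of $m^bS_{m+\ell}+\Delta^2c$.

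\medskip\noindent\emph{Step 1: the polynomial $\Delta$.}
Let $X\subset\C^n$ be the Zariski closure of $\K$. Since $\Q$ has interior points, $X$ is also the Zariski closure of $\Phi(\C^k\setminus\{q=0\})$. It is therefore irreducible. It is stable under conjugation, and its dimension $r$ is positive because $\K$ is not a point.

By Noether normalization, a generic real linear map $\pi:\C^n\to\C^r$ satisfies
\begin{equation}\label{eq:noether}
|z|\le C(1+|\pi z|)\qquad(z\in X)
\end{equation}
and makes $X$ a branched covering of $\C^r$, say with $M$ sheets. Choose a real linear form $\xi$ that separates the points of a generic fiber. There is a nonzero polynomial $\delta$ on $\C^r$ such that $X^\circ=\{z\in X:\delta(\pi z)\ne0\}$ is smooth, $\pi:X^\circ\to\{\delta\ne0\}$ is an unramified covering, and $\xi$ is injective on its fibers. Being smooth and affine, $X^\circ$ is a Stein manifold. We use $t=\pi z$ as local coordinates on it, with the corresponding Lebesgue measure.

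The product $\chi(t,T)=\prod_{z\in X^\circ,\,\pi z=t}(T-\xi(z))$ is a real polynomial in $(t,T)$. Put $\Delta(z)=\partial_T\chi(\pi z,\xi(z))$. This polynomial has no zero on $X^\circ$, so $\|\Delta\|\ne0$. Euclidean division gives polynomials $\chi_j$ such that $\chi(\pi z,T)=(T-\xi(z))\sum_{j<M}\chi_j(z)T^j$ for $z\in X^\circ$. If $\zeta$ lies in the fiber of $z$, then $\sum_j\chi_j(z)\xi(\zeta)^j$ equals $\Delta(z)$ for $\zeta=z$ and $0$ otherwise. Hence every function $h$ on $X^\circ$ satisfies
\begin{equation}\label{eq:lagr}
\Delta(z)h(z)=\sum_{j<M}\chi_j(z)\sum_{\zeta\in X^\circ,\,\pi\zeta=\pi z}\xi(\zeta)^jh(\zeta).
\end{equation}

\medskip\noindent\emph{Step 2: extension from the diagonal.}
On $Y_0=X^\circ\times X^\circ$, write $t=\pi z$, $t'=\pi z'$ and $\varsigma_j=t_j-t_j'$. Each $Y_j=\{\varsigma_1=\dots=\varsigma_j=0\}$ is a Stein manifold with local coordinates $t,\varsigma_{j+1},\dots,\varsigma_r$. These coordinates identify forms of top degree with functions. The diagonal is open and closed in $Y_r$. So the function $H_r$ equal to $c(z)$ on the diagonal and to $0$ on the rest of $Y_r$ is holomorphic.

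Let $W(z)=(1+|c(z)|^2)^{1/2}(1+|\pi z|^2)^r$. The function $\log W(z)+\log W(z')$ is plurisubharmonic, and
\[
\int_{Y_r}\frac{|H_r|^2}{W(z)W(z')}\le M\int_{\C^r}(1+|t|^2)^{-2r}<\infty.
\]
The right side does not depend on $c$, which is the reason for this choice of weight. Apply (OT) to extend from $Y_j$ to $Y_{j-1}$, for $j=r,\dots,1$. After each step, add the plurisubharmonic term $2\log(1+|\varsigma_j|^2)$ to the weight. Since $1+|\varsigma_j|^2\le2(1+|t|^2)(1+|t'|^2)$, we obtain a holomorphic function $H$ on $Y_0$ with $H(z,z)=c(z)$ and
\begin{equation}\label{eq:L2}
\int_{Y_0}\frac{|H(z,z')|^2}{\widetilde W(z)\widetilde W(z')}\le C,\qquad\widetilde W(z)=(1+|c(z)|^2)^{1/2}(1+|\pi z|^2)^{3r}.
\end{equation}
The constant $C$ is independent of $c$ and $m$.

\medskip\noindent\emph{Step 3: the degree.}
For $0\le j,l<M$, summation over the fibers defines
\[
a_{jl}(t,t')=\sum_{\pi z=t}\ \sum_{\pi z'=t'}\xi(z)^j\,\xi(z')^l\,H(z,z'),
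\]
which is holomorphic where $\delta(t)\delta(t')\ne0$. By \eqref{eq:noether}, $\widetilde W$ is bounded on $X$ by a multiple of $(1+|t|^2)^{m+3r}$. The multiple depends on $c$, which is harmless in this step. Thus \eqref{eq:noether} and \eqref{eq:L2} give
\[
\int_{\C^{2r}}\frac{|a_{jl}(t,t')|^2}{\big((1+|t|^2)(1+|t'|^2)\big)^{m+3r+M}}<\infty.
\]
A locally square integrable holomorphic function extends across a hypersurface, so $a_{jl}$ is entire. Distinct monomials are orthogonal on every product of centered balls for this weight. Hence each monomial in the Taylor series of $a_{jl}$ has finite weighted norm. It follows that $a_{jl}$ is a polynomial of degree at most $m+3r+M$ in each of $t$ and $t'$. Define
\[
\Theta(z,z')=\sum_{j,l<M}\chi_j(z)\,\chi_l(z')\,a_{jl}(\pi z,\pi z'),\qquad\ell=3r+M+\max_j\deg\chi_j.
\]
This polynomial has the required degrees. Applying \eqref{eq:lagr} in each variable gives $\Theta(z,z')=\Delta(z)\Delta(z')H(z,z')$ on $Y_0$. In particular $\Theta(z,z)=\Delta(z)^2c(z)$ on $X^\circ$, and by density on $X$.

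\medskip\noindent\emph{Step 4: the size on $\K\times\K$.}
Let $O$ be the open neighborhood of $\Q$ in $\C^k$ of radius $\varrho=(2m_0m)^{-\beta}$. By Lemma \ref{lem:markov}(i), $\Phi$ is holomorphic on $O$, with $|\Phi|\le C$ and $|c\circ\Phi|\le3/2$. So $\Delta$ and $\widetilde W$ are bounded on $\Phi(O)$, independently of $c$ and $m$.

The rational map $\pi\circ\Phi$ is dominant, so it has generic rank $r$. After reordering the variables, its Jacobian determinant $J\in\cR$ with respect to $y_1,\dots,y_r$ is nonzero. Remove from $O$ the null set on which $J$ or $\delta\circ\pi\circ\Phi$ vanishes. On the remainder,
\[
y\mapsto(\Phi(y),y_{r+1},\dots,y_k)\in X^\circ\times\C^{k-r}
\]
is a local biholomorphism with Jacobian $J$. Its fibers have at most $C$ points by B\'ezout's theorem, and its last $k-r$ coordinates stay in a fixed ball. Changing variables and using \eqref{eq:L2}, we find
\[
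\int_{O\times O}\big|\Theta(\Phi(y),\Phi(y'))\,J(y)\,J(y')\big|^2\le C.
\]
The function inside the modulus is holomorphic on $O\times O$. By the mean value inequality, its modulus is at most $C\varrho^{-2k}$ on $\Q\times\Q$. Finally, $\Theta(\Phi(y),\Phi(y'))$ belongs to $\cR_{m_0(m+\ell)}$ in each variable. Lemma \ref{lem:markov}(ii), applied in $y$ and then in $y'$, removes the two factors $J$ at the cost of a fixed power of $m$. This proves \eqref{eq:Theta}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let Assumption \ref{ass} hold. There are constants $A,C,d_0$ such that, with $L_d=\lceil A\log d\rceil$, the following statements hold.
\begin{itemize}
\item[(i)] If $d\ge d_0$ and $s\le2d-L_d$, then SDP \eqref{eq:sdp} is feasible and
\[
\rho_{d,s}-\rho\le(1+1/d)\,e_{d-L_d}\le C/d^2.
\]
\item[(ii)] If $d\ge d_0$ and $s\ge L_d$, then
\[
\rho_{d,s}-\rho\ge(1-1/d)\,e_{d+L_d}>0.
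\]
\item[(iii)] Suppose that $F$ has finitely many minimizers on $\K$, or more generally that each $g_i$ takes finitely many values on the set of minimizers. Then there is $s_0$ such that $\rho_{d,s}-\rho\ge e_d/(2\kappa)$ for all $d$ and all $s\ge s_0$. In particular, for each fixed $s\ge s_0$, one has $\rho_{d,s}\downarrow\rho$ at the rate $O(1/d^2)$.
\end{itemize}
\end{theorem}
\begin{proof}
We choose $A$ first, and then $d_0\ge4$ so that $L_d\le d/2$ for $d\ge d_0$. The exponents $b$ below do not depend on $A$.

(i) Let $m'=d-\lfloor L_d/2\rfloor$ and $m=m'+\ell$. Then $s\le2m'$. Apply Theorem \ref{th:gram} and Lemma \ref{lem:markov}(iii) to $\cP_{2m'}$, and note that $\int S_m\dd\lambda=\dim\cP_m\le(m+1)^n$. This shows that the hypotheses of Proposition \ref{prop:upper} hold with $S$ a multiple of $S_m$ and $\Gamma=d^b$. Take $\eps=e_d/(4Bd)\le1$. By Proposition \ref{prop:single}, $\eps\ge d^{-b}$. So for $A$ large enough,
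\[
d-m=\lfloor L_d/2\rfloor-\ell\ge D\kappa\log(8\Gamma^2/\eps).
\]
Proposition \ref{prop:upper} gives feasibility and $\rho_{d,s}-\rho\le e_m+e_d/d\le(1+1/d)\,e_{d-L_d}$. The rate follows from Proposition \ref{prop:single}.

(ii) Let $j=\lfloor L_d/D\rfloor$. For $A$ large enough we have $2e^{-j/\kappa}\le1/(2d)$ and, by Proposition \ref{prop:single}, $4B\theta^j\le e_{2d}/(2d)$. Since $e_{d+Dj}\ge e_{d+L_d}\ge e_{2d}>0$, the claim follows from Proposition \ref{prop:lower}.

(iii) Let $Z$ be the set of minimizers, and put $\omega_i(t)=\prod_{v\in g_i(Z)}(1-t/v)$. The polynomial $\omega_i(g_i)$ vanishes on $Z$, and $\K$ is compact and semialgebraic. By the \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}, there is $a\in\N$ with $|\omega_i(g_i)|^a\le C(F-\rho)$ on $\K$ for all $i$. With $R_{i,j}$ from \eqref{eq:cheb}, set
\[
h_i=f_i\,\frac{1-\omega_i(g_i)^aR_{i,j}(g_i)}{g_i}.
\]
This is a polynomial, because $\omega_i(0)=R_{i,j}(0)=1$. It satisfies $|F_i-h_i|\le C\theta^j(F-\rho)$ on $\K$, with $C$ independent of $j$. Fix $j$ with $C\theta^j\le1/(4N)$, and let $s_0=\max_i\deg h_i$.

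Given a feasible point with $s\ge s_0$, choose the index $l$ that maximizes $\int(F-\rho)\dd\nu_l$. The last sum in \eqref{eq:id} is then at least $-\frac12\int(F-\rho)\dd\nu_l$. Now use \eqref{eq:kappa}, and (i) for the rate.
\end{proof}

Parts (i) and (ii) transfer more than the rate. If $e_d\sim a\,d^{-\gamma}$ for some $a,\gamma>0$, then $\rho_{d,s}-\rho\sim a\,d^{-\gamma}$ with the same constant, uniformly for $L_d\le s\le2d-L_d$.

\subsection{With the help of pushforward measures}

The superscript $\#$ marks quantities formed with $\U(\K)$, $\U_\#\lambda$, $u_i$, $v_i$ in place of $\K$, $\lambda$, $f_i$, $g_i$. This substitution preserves $\rho$, $B$ and $\kappa$, and the new numerators and denominators have degree $1$.

\begin{theorem}\label{th:pfm}
For arbitrary $\K$ and $\lambda$, and all $d,s$, one has $\rho\le\rho^\#_{d,s}+4B\theta^s$. Under Assumption \ref{ass}, all statements of Theorem \ref{th:main} hold for $\rho^\#_{d,s}$ and $e^\#_d$. In particular \eqref{eq:intro} holds for large $d$.
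\end{theorem}
\begin{proof}
The first claim follows from Proposition \ref{prop:lower}. The pair $(\U(\K),\U_\#\lambda)$ satisfies Assumption \ref{ass} with the map $\U\circ\Phi$. The minimizers of $\sum_iu_i/v_i$ are the images of those of $F$, so the hypothesis of part (iii) carries over as well.
\end{proof}

No condition is placed on $\U$. In particular $\U(\K)$ may have empty interior, as happens when $2N>n$.

Pushforward measures are meant for large $n$, so we add a bound with explicit dependence on the dimension. It combines Corollary \ref{cor:any} with a needle polynomial argument as in \cite{SL21}, and it does not need Assumption \ref{ass}. Here $D$ is the degree bound for the original data.

\begin{theorem}\label{th:convex}
Let $\lambda$ be the uniform measure on a convex body $\K\subset\R^n$. Let $0<\eps\le1$ and $\Lambda=\log(4D\kappa/\eps)$. If
\[
s=\lceil\sqrt\kappa\,\Lambda/2\rceil\qquad\text{and}\qquad d\ge n\big(3\Lambda^2\sqrt{\kappa/\eps}+10\,\kappa\Lambda\big),
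\]
then $-B\eps\le\rho^\#_{d,s}-\rho\le16B\eps$.
\end{theorem}
\begin{proof}
We have $\Lambda>1$ and $s\le\sqrt\kappa\Lambda$. Since $\theta\le e^{-2/\sqrt\kappa}$, also $\theta^s\le\eps/4$, which gives the lower estimate.

For $\x_0\in\K$ and $0<t\le1$, the set $\x_0+t(\K-\x_0)\subset\K$ has measure $t^n$. By Markov's inequality on segments, every polynomial $p$ satisfies
\begin{equation}\label{eq:seg}
|p-p(\x_0)|\le2(\deg p)^2\,t\,\|p\|\qquad\text{on this set.}
\end{equation}
For $\deg p\le Ds$, take $t=(2Ds)^{-2}$ and let $\x_0$ maximize $|p|$. We get $\|p\|^2\le4(2Ds)^{2n}\int p^2\dd\lambda$. As $2Ds\le e^{2\Lambda}/2$, the number $\Gamma=\|S_s^\#\|$ is at most $e^{4n\Lambda}$. Hence $\log(8\Gamma^2/\eps)\le10n\Lambda$.

Next let $\x_0$ minimize $F$, and take $t=\eps/(2D^2\kappa)\ge e^{-2\Lambda}$. Apply \eqref{eq:seg} to $f_i-F_i(\x_0)g_i$, whose norm is at most $2\|F_i\|\|g_i\|$, then divide by $g_i$ and sum over $i$. This gives $F-\rho\le2B\eps$ on a set of measure at least $e^{-2n\Lambda}$.

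By Lemma \ref{lem:approx}, there is a polynomial $h$ of degree at most $s$ in the components of $\U$ with $\|F-h\|\le B\eps$. Put $G=(h-\rho+B\eps)/(4B)$. Then $(F-\rho)/(4B)\le G\le1$ on $\K$, and $\lambda\{G\le\eps\}\ge e^{-2n\Lambda}$. Let
\[
\sigma=T_j(1+4\eps-2G)^2,\qquad j=\lceil3n\Lambda/(2\sqrt\eps)\rceil\le3n\Lambda/\sqrt\eps.
\]
Where $G\ge2\eps$ we have $\sigma\le1$. Where $G\le\eps$ we have $\sigma\ge\frac14(1+2\sqrt\eps)^{2j}\ge\frac14e^{3n\Lambda}$. Therefore
\[
\frac{\int G\sigma\dd\lambda}{\int\sigma\dd\lambda}\le2\eps+4e^{-n\Lambda}\le3\eps,
\]
and so $e^\#_{sj}\le12B\eps$. Conclude by applying Corollary \ref{cor:any} to the pushforward problem with $m=sj\le3n\Lambda^2\sqrt{\kappa/\eps}$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Optimality of the rate}

\begin{example}
Let $\lambda$ be the uniform measure on $\K=\mathbb S^{n-1}$, $n\ge2$. Let $f_i,g_i$ be quadratic forms, with $g_i$ positive definite. Suppose that the Hessian of $F$ on the sphere is positive definite at every global minimizer. Then $\rho_{d,s}-\rho$ and $\rho^\#_{d,s}-\rho$ are $\Theta(1/d^2)$, uniformly for $s_0\le s\le2d-L_d$.
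\end{example}
\begin{proof}
The set $Z$ of minimizers is finite, and $F-\rho\ge\operatorname{dist}(\cdot,Z)^2/C$. By rotation invariance $S_d$ is constant, equal to $\dim\cP_d\le Cd^{n-1}$. So every probability density in $\Sigma_d$ is bounded by $Cd^{n-1}$. For a small constant $a>0$, it puts mass at most $1/2$ within distance $a/d$ of $Z$. Hence $e_d\ge1/(Cd^2)$. Since $\U$ is quadratic, $e_d^\#\ge e_{2d}$. Now apply parts (i) and (iii) of Theorem \ref{th:main}, and Theorem \ref{th:pfm}.
\end{proof}

\subsection{Optimality of the range of moment orders}

\begin{example}\label{ex:low}
Let $\lambda$ be the uniform measure on $\K=[1,\kappa]\times[0,1]$, and take $f_1=1$, $f_2=x_2-1$ and $g_1=g_2=x_1$, so that $\rho=0$. For $d\ge2$ and $s\le d/2$,
\[
\frac1{Cd^2}-C\theta^s\le\rho^\#_{d,s}=\rho_{d,s}\le\frac C{d^2}-\frac{\theta^s}C.
\]
Thus the value becomes an upper bound at $s=2\log d/\log(1/\theta)+O(1)$ and not earlier.
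\end{example}
\begin{proof}
The two hierarchies agree because $\U$ is affine and injective. The minimum of $\int_0^1tp^2\dd t/\int_0^1p^2\dd t$ over $\deg p\le m$ is the smallest zero of the Legendre polynomial of degree $m+1$ on $[0,1]$. It has order $(m+1)^{-2}$ \cite{dKL20}. Since $F=x_2/x_1\ge x_2/\kappa$, we get $e_d\ge1/(Cd^2)$. Proposition \ref{prop:lower} gives the lower estimate.

Let $p$ be optimal in the above quotient for $m=d-s-1$, with $\int_0^1p^2\dd t=1$. Let $\mu$ be the probability measure on $[1,\kappa]$ proportional to $x_1\dd x_1$. Let $\Pi$ be its orthonormal polynomial of degree $s+1$, with $\Pi(0)>0$. Set
\[
\nu_1=\tfrac12(1-\Pi)^2\mu\otimes p^2\dd x_2,\qquad\nu_2=\tfrac12(1+\Pi)^2\mu\otimes p^2\dd x_2.
\]
These are probability measures of the form $g_i\sigma_i\lambda$ with $\sigma_i\in\Sigma_d$. Their difference $2\Pi\mu\otimes p^2\dd x_2$ annihilates $\cP_s$. So they define a feasible point, whose value is
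\[
\int F\dd\nu_2-2\int\frac{\Pi}{x_1}\dd\mu\le\frac C{d^2}-2\int\frac{\Pi}{x_1}\dd\mu.
\]
As $\Pi$ is orthogonal to $(\Pi-\Pi(0))/x_1$, the last integral equals $\Pi(0)^{-1}\int\Pi^2x_1^{-1}\dd\mu\ge1/(\kappa\Pi(0))$. Finally, $\int_1^\kappa\Pi^2\dd x_1\le C$, and the orthonormal Legendre polynomial of degree $l$ on $[1,\kappa]$ is $O(\theta^{-l})$ at $0$ \cite[Theorem 8.21.1]{Sz}. Expanding $\Pi$ in this basis gives $\Pi(0)\le C\theta^{-s}$.
\end{proof}

Example \ref{ex:low} also shows that $\theta$ cannot be decreased in Theorem \ref{th:pfm}, and that the hypothesis of Theorem \ref{th:main}(iii) cannot be dropped.

\begin{example}
Let $N\ge2$, and suppose that $f_1,g_1,\dots,f_N,g_N$ are algebraically independent as functions on $\K$. Then the pushforward SDP is infeasible for every $s>2d$.
\end{example}
\begin{proof}
At a feasible point, $v_1\sigma_1-v_2\sigma_2$ has degree at most $2d+1\le s$, so it is orthogonal to itself. It therefore vanishes on $\U(\K)$, and by independence on $\R^{2N}$. On the open set $\{v_1>0>v_2\}$ this forces $\sigma_1=0$. So $\sigma_1$ is the zero polynomial, which contradicts the normalization.
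\end{proof}

\section{Conclusion}\label{sec:concl}

The hierarchies of \cite{LMMZ} for sums of fractions need no relaxation of their equalities. Under Assumption \ref{ass} they give upper bounds at the optimal rate $O(1/d^2)$ for all but $O(\log d)$ of the orders $0\le s\le2d$.

Two questions remain open. We have not settled the orders $2d-L_d<s\le2d$. Also, the constants in Theorem \ref{th:main} are not explicit. The explicit bound of Theorem \ref{th:convex} loses logarithmic factors, and it would be useful to remove them while keeping the linear dependence on $n$.

\end{document}
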